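# Averaged Predictions That Beat the Best Linear Model at Every Constant Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterates of a constant-step-size stochastic gradient method never settle, and one can exploit this by averaging their predictions. Babichev and Bach (2018) showed that, for mis-specified finite-dimensional models and small step-sizes, this average is sometimes better than the best linear model and sometimes worse. We modify the recursion so that it is never worse in the limit, at any step-size, for conditional exponential families with finitely many outputs and bounded features. For binary and multiclass logistic regression with an intercept, it is *strictly* better whenever the model is mis-specified, except with a probability that is exponentially small in the number of observations. For small step-sizes, we bound the gain from below by an explicit first-order term. The proofs rest on a Pythagorean inequality for the stationary distributions of the recursion, and do not use strong convexity.

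## 1 INTRODUCTION

Probabilistic models are often fitted to large data sets by one pass of stochastic gradient descent (SGD). A constant step-size $\gamma$ is convenient, but the iterates then keep fluctuating. For least-squares, averaging them removes the effect of the fluctuations (Bach and Moulines, 2013). For other losses, a bias of order $\gamma$ remains (Dieuleveut et al., 2020).

Babichev and Bach (2018) proposed to average the predictions of the iterates instead. Such an average lies outside the model, so its risk can be smaller than that of every parameter. Their Proposition 1 describes the limiting excess risk over the best linear model. It is of order $\gamma^2$ for a well-specified model. For a mis-specified model it is of order $\gamma$, with a coefficient that can have either sign. A user therefore does not know whether the fluctuations will help or hurt.

Our aim is to make them help on every problem. We replace the model expectation in the gradient by a sampled label, and let the parameter vector decline an observation with a carefully chosen probability. A declined observation is offered to a second vector, then to a third, and so on. We call this recursion a *cascade*. It uses one constant step-size, makes one pass, and outputs a uniform average of predictions. Some change to SGD is necessary, as Section 6 shows.

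We make the following contributions:

- In Section 4, we define the cascade. For $\gamma\le 1/(4R^2)$, where $R$ bounds the features, it consults fewer than two vectors per observation on average.
- In Section 5, we prove that its limiting predictions are at least as good as every member of the model, for every $\gamma>0$.
- For logistic regression with an intercept, we prove that the improvement is strict if and only if the model is mis-specified. For general models, we give a first-order lower bound on the gain, whose coefficient is a sum of squares.
- In Section 6, we give a problem on which averaged SGD predictions lose to the best linear model while the cascade wins, and one on which the cascade beats every mixture of members of the model.

## 2 CONDITIONAL MODELS AND CONSTANT STEP SIZES

The observations $(x_n,y_n)$ are i.i.d. with distribution $p$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite. Given a measurable $T:\mathcal X\times\mathcal Y\to\mathbb R^d$, the model is
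$$q_\theta(y|x)=\exp\big(\theta^\top T(x,y)-A_x(\theta)\big),\qquad A_x(\theta)=\log\sum_{z\in\mathcal Y}e^{\theta^\top T(x,z)}.$$
A *prediction function* $r$ assigns a distribution $r(\cdot|x)$ on $\mathcal Y$ to each $x$. We write
$$\mathcal G(r)=-\mathbb E\log r(y|x),\qquad F(\theta)=\mathcal G(q_\theta),\qquad \mathrm{KL}(r\|s)=\mathbb E\sum_z r(z|x)\log\frac{r(z|x)}{s(z|x)}.$$
Two assumptions hold throughout.

- **(A1)** $\|T(x,y)\|\le R$ for all $(x,y)$.
- **(A2)** $F$ has a unique minimizer $\theta_*$.

The *best linear model* is $q_*=q_{\theta_*}$. The model is *well-specified* if $p(\cdot|x)=q_*(\cdot|x)$ for almost every $x$.

**Logistic regression with an intercept.** Here $\mathcal X$ is a bounded subset of a Euclidean space and $\mathcal Y=\{0,\dots,K-1\}$. The parameter has $K-1$ blocks. We set $T(x,0)=0$, and for $y\ge1$ the vector $T(x,y)$ contains $(1,x)$ in block $y$ and zeros elsewhere. For $K=2$, $r(1|x)$ is the moment parameter of Babichev and Bach, and $\mathcal G$ is their performance measure.

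**Where the wrong sign comes from.** Plain SGD is the recursion
$$\theta_n=\theta_{n-1}+\gamma\big[T(x_n,y_n)-\nabla A_{x_n}(\theta_{n-1})\big].\tag{1}$$
Let $S(x,y)=T(x,y)-\nabla A_x(\theta_*)$, and define
$$H=\nabla^2F(\theta_*),\qquad \Sigma=\mathbb E\,S(x,y)S(x,y)^\top,\qquad M=\Sigma-H.$$
The matrix $H$ is positive definite (Appendix A). The matrix $M$ vanishes for well-specified models, and is the basis of the specification test of White (1982). Let $D$ solve $HD+DH=M$. In an orthonormal eigenbasis of $H$, with eigenvalues $h_i$, set
$$B=\frac12\operatorname{tr}(MD)=\frac12\sum_{i,j}\frac{M_{ij}^2}{h_i+h_j}.\tag{2}$$
Thus $B\geq0$, with equality only if $M=0$.

Let $s$ be the average of $q_\theta$ under a stationary distribution of (1). We check in Appendix E that
$$\mathcal G(s)-F(\theta_*)=-\gamma B-\frac\gamma4\operatorname{tr}M+O(\gamma^{3/2}).\tag{3}$$
The two terms come from the two parts of the stationary covariance, which is $\gamma(D+I/2)$ to first order. The part $D$ is caused by mis-specification and always helps. The isotropic part $I/2$ is present on every problem and can hurt. We now build a recursion that compensates for its own isotropic fluctuations exactly.

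## 3 WARM-UP: A SINGLE PARAMETER VECTOR

Given $\theta$ and an observation $(x,y)$, draw a label $z\sim q_\theta(\cdot|x)$ and consider the update
$$\theta'=\theta+\gamma\big[T(x,y)-T(x,z)\big].\tag{4}$$
Its mean over $z$ is the SGD update. We accept $z$ with probability
$$c(\theta,x,z)=\exp\Big(A_x(\theta)-A_x\big(\theta-\gamma T(x,z)\big)-\frac\gamma2\|T(x,z)\|^2-\gamma R^2\Big),$$
which does not involve $y$. We write
$$\alpha(\theta,x,z)=q_\theta(z|x)\,c(\theta,x,z),\qquad w(\theta,x)=\sum_z\alpha(\theta,x,z).$$

**Lemma 1.** *Let $c_-=e^{-5\gamma R^2/2}$ and $c_+=e^{-\gamma R^2/2}$. Then $c$ and $w$ take values in $[c_-,c_+]\subset(0,1)$. Moreover, whenever (4) holds,*
$$e^{-\|\theta\|^2/(2\gamma)}\,\alpha(\theta,x,z)=e^{-\|\theta'\|^2/(2\gamma)}\,\alpha(\theta',x,y).\tag{5}$$

*Proof.* Let $t=\|T(x,z)\|\le R$. Since $A_x$ is $R$-Lipschitz, $\log c$ lies between $-\gamma(Rt+t^2/2+R^2)$ and $\gamma(Rt-t^2/2-R^2)$. This gives the bounds. With $\xi=\theta-\gamma T(x,z)$, the left side of (5) equals $\exp\big(-\|\xi\|^2/(2\gamma)-A_x(\xi)-\gamma R^2\big)$. So does the right side, because $\theta'-\gamma T(x,y)=\xi$. ∎

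Identity (5) is a balance relation between a move and its reverse, in which the observed and sampled labels trade places.

One difficulty remains. If declined observations were discarded, each input would be used with a probability depending on $x$. The chain would then fit a reweighted distribution, and under mis-specification reweighting changes the best linear model. We therefore want to use every observation while keeping (5).

## 4 CASCADES OF PARAMETER VECTORS

### 4.1 FROM ONE VECTOR TO A CASCADE

The state is a sequence of vectors $\Theta=(\theta^1,\theta^2,\dots)$, called *levels*. All levels start at the same arbitrary $\theta_0\in\mathbb R^d$. An observation $(x,y)$ is processed as follows.

1. For $j=1,2,\dots$, draw $z\sim q_{\theta^j}(\cdot|x)$ and accept it with probability $c(\theta^j,x,z)$. Stop at the first acceptance. Call its level $J$ and its label $Z$.
2. Add $\gamma[T(x,y)-T(x,Z)]$ to $\theta^J$, and leave the other levels unchanged.

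Given $\Theta$ and $(x,y)$, the probability that $(J,Z)=(j,z)$ is
$$\kappa_\Theta(j,z|x)=W_j(\Theta,x)\,\alpha(\theta^j,x,z),\qquad W_j(\Theta,x)=\prod_{i<j}\big(1-w(\theta^i,x)\big).$$
These probabilities sum to one, because
$$\mathbb P(J>m\mid\Theta,x,y)=W_{m+1}(\Theta,x)\le(1-c_-)^m.\tag{6}$$
The successive states $\Theta_n$ form a homogeneous Markov chain on $\mathcal E=(\mathbb R^d)^{\mathbb N}$. We give $\mathcal E$ the product topology, and its probability measures the weak topology.

### 4.2 AVERAGING THE PREDICTIONS OF THE CASCADE

The prediction of a state is the distribution of the label it accepts. Our estimator is the time average of these predictions:
$$r_\Theta(z|x)=\sum_{j\ge1}\kappa_\Theta(j,z|x),\qquad \bar r_n=\frac1n\sum_{t=0}^{n-1}r_{\Theta_t}.$$
For a probability measure $\pi$ on $\mathcal E$, we write $r_\pi=\int r_\Theta\,d\pi(\Theta)$.

**Computational complexity.** Consulting a level takes one draw from the model and two evaluations of $A_x$. By (6), $\mathbb EJ\le e^{5\gamma R^2/2}$, which is less than $2$ when $\gamma\le1/(4R^2)$. For fixed $\gamma$, almost surely only $O(\log n)$ levels are modified in $n$ steps. The untouched levels contribute a geometric series to $r_\Theta$, which has a closed form.

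For binary logistic regression and fixed $\gamma$, training thus takes expected time $O(nd)$, as for SGD. Since one level changes per step, evaluating $\bar r_n$ at a test point from the stored updates costs $O(n(d+\log n))$, compared with $O(nd)$ for averaged SGD predictions.

## 5 COMPARISON WITH THE BEST LINEAR MODEL

### 5.1 EARLIER WORK

**Averaging along SGD.** Under smoothness and strong convexity, Babichev and Bach (2018, Proposition 1) obtain a limiting excess risk equivalent to $\gamma^2B^{\rm well}$ for well-specified models. In general they obtain $\gamma B^{\rm mis}+O(\gamma^2)$, with $B^{\rm mis}$ of either sign. They build on the expansions of Dieuleveut et al. (2020). They also use the fact that averaged predictions match the feature moments of the data. Moment matching is likewise central to conditional herding (Gelfand et al., 2010) and gradient equilibrium (Angelopoulos et al., 2025), but it does not fix the sign of the excess risk.

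**Other predictors outside the model.** Improper methods for logistic regression have excess risk bounds that tend to zero at fast rates without well-specification (Foster et al., 2018; Mourtada and Gaïffas, 2022; Di Gennaro et al., 2026). These bounds do not assert a strict gain. Predictively oriented posteriors (McLatchie et al., 2025) optimize over mixing distributions. They gain strictly when some mixture of members of the model is better than every single member. The cascade fits no mixing distribution, and it can gain even when no mixture does.

**Origin of the ingredients.** Gradients with sampled labels are classical (Younes, 1988). The closest algorithmic precedent we know is the Urnings rating system (Bolsinova et al., 2022). It replaces a simulated outcome by the observed one and adds an acceptance step, so that its stationary distribution is known when the model is correct. Comparing a move with its reverse, as we do in Appendix C, is the usual way to show that entropy production is non-negative (Schnakenberg, 1976). Inequality (7) below has the form of the Pythagorean inequality of Csiszár (1975). To our knowledge, the cascade and its guarantees under mis-specification are new.

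### 5.2 GUARANTEES FOR THE CASCADE

Let $\mathcal S_\gamma$ be the set of stationary distributions of the cascade. It may have several elements, for example when all updates lie in a lattice. We define the *gain* by the least favorable one:
$$\Gamma(\gamma)=F(\theta_*)-\sup_{\pi\in\mathcal S_\gamma}\mathcal G(r_\pi).$$
The following results assume (A1) and (A2), and are proved in the supplementary material. The first shows that a single run achieves this gain.

**Proposition 1.** *For every $\gamma>0$, the set $\mathcal S_\gamma$ is non-empty and the supremum above is attained. For every $\theta_0$ and $\varepsilon>0$, there are constants $C_1,C_2>0$ such that for all $n$,*
$$\mathbb P\big(\mathcal G(\bar r_n)>F(\theta_*)-\Gamma(\gamma)+\varepsilon\big)\le C_1e^{-C_2n}.$$
*In particular, $\limsup_n\mathcal G(\bar r_n)\le F(\theta_*)-\Gamma(\gamma)$ almost surely.*

Our main result determines the sign of the gain.

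**Theorem 1.**

- **(a) Never worse.** *For every $\gamma>0$, $\pi\in\mathcal S_\gamma$ and $\theta\in\mathbb R^d$,*
$$\mathcal G(r_\pi)+\mathrm{KL}(r_\pi\|q_\theta)\le F(\theta).\tag{7}$$
*Hence $\Gamma(\gamma)\ge0$. If the model is well-specified, then $\Gamma(\gamma)=0$ and $\mathrm{KL}(q_*\|\bar r_n)\to0$ almost surely.*
- **(b) Strictly better.** *For mis-specified logistic regression with an intercept and any number of classes, $\Gamma(\gamma)>0$ for every $\gamma>0$.*
- **(c) Size of the gain.** *As $\gamma\to0$, we have $\Gamma(\gamma)=O(\gamma)$ and*
$$\Gamma(\gamma)\ge\gamma B-O(\gamma^{3/2}),$$
*with $B$ given by (2). The gain is therefore of exact order $\gamma$ whenever $\Sigma\ne H$.*

Compared with Proposition 1 of Babichev and Bach, the term of unknown sign in the mis-specified case becomes a guaranteed gain, and the $\gamma^2$ loss in the well-specified case disappears. Parts (a) and (b) are exact statements at every step-size.

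For mis-specified logistic regression with an intercept, take $\varepsilon=\Gamma(\gamma)/2$ in Proposition 1. Then $\bar r_n$ beats every linear model by a fixed margin, except with exponentially small probability.

Part (b) follows from a criterion that applies to any family.

**Proposition 2.** *Suppose that for some $u\in\mathbb R^d$, the map $z\mapsto u^\top T(x,z)$ has a unique maximizer $y_u(x)$ for almost every $x$, and that*
$$\mathbb E\,\frac{p(y_u(x)|x)}{q_*(y_u(x)|x)}\ne1.$$
*Then $\Gamma(\gamma)>0$ for every $\gamma>0$.*

## 6 EXAMPLES

**SGD loses and the cascade wins.** Consider binary logistic regression with an intercept. Let $x$ be uniform on $\{-1,0,1\}$, with $p(1|0)=1/2$ and $p(1|\pm1)=1/8$. Then $q_*(1|x)=1/4$, and
$$H=\operatorname{diag}(3/16,\,1/8),\qquad M=\operatorname{diag}(0,\,-1/24),\qquad B=1/288.$$
By (3), averaged SGD predictions have limiting excess risk $+\gamma/144+O(\gamma^{3/2})$. The limiting excess risk of the cascade is negative for every $\gamma$, and is at most $-\gamma/288+O(\gamma^{3/2})$.

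**The cascade beats every mixture.** Take no input, $\mathcal Y=\{-1,0,1\}$, $T(y)=y$ and $p=(1/4,1/2,1/4)$. Then $q_*$ is uniform, and for every $\theta$,
$$\mathbb E\,\frac{q_\theta(y)}{q_*(y)}=\frac{3(1+\cosh\theta)}{2(1+2\cosh\theta)}\le1.$$
By Jensen's inequality, no mixture of the $q_\theta$ has a smaller risk than $q_*$. This includes all posterior predictive distributions and all averages of $q_\theta$ along SGD. Yet Proposition 2 applies with $u=1$, since $p(1)/q_*(1)=3/4$. The cascade therefore gains at every step-size, and here $B=1/96$.

## 7 CONCLUSION

With sampled labels and a cascade of acceptance steps, averaging predictions at a constant step-size is never worse in the limit than the best linear model. For logistic regression with an intercept, it is strictly better whenever any improvement is possible.

The results have limits. They require finitely many outputs and bounded features, which excludes Poisson regression. The cost per observation grows exponentially with $\gamma R^2$. We do not claim that the cascade beats SGD on every problem: when $\operatorname{tr}M>0$, the first-order gain in (3) exceeds our lower bound. Finally, the constants in Proposition 1 come from a compactness argument, and making them explicit remains open.

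## References

- A. N. Angelopoulos, M. I. Jordan and R. J. Tibshirani. Gradient equilibrium in online learning: theory and applications. *JMLR*, 2025.
- D. Babichev and F. Bach. Constant step size stochastic gradient descent for probabilistic modeling. *UAI*, 2018.
- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NIPS*, 2013.
- M. Bolsinova, G. Maris, A. D. Hofman, H. L. J. van der Maas and M. J. S. Brinkhuis. Urnings: a new method for tracking dynamically changing parameters in paired comparison systems. *J. R. Stat. Soc. C*, 2022.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
- F. Di Gennaro, S. Chakraborty and N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.
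- D. J. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.
- A. Gelfand, Y. Chen, L. van der Maaten and M. Welling. On herding and the perceptron cycling theorem. *NIPS*, 2010.
- Y. McLatchie, B.-E. Chérief-Abdellatif, D. T. Frazier and J. Knoblauch. Predictively oriented posteriors. arXiv:2510.01915, 2025.
- S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.
- J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.
- J. Schnakenberg. Network theory of microscopic and macroscopic behavior of master equation systems. *Rev. Mod. Phys.*, 1976.
- H. White. Maximum likelihood estimation of misspecified models. *Econometrica*, 1982.
- L. Younes. Estimation and annealing for Gibbsian fields. *Ann. Inst. H. Poincaré Probab. Statist.*, 1988.

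---

# SUPPLEMENTARY MATERIAL

We write $P$ for the transition operator of the chain under consideration. The state $\Theta+se_j$ is obtained from $\Theta$ by adding $s\in\mathbb R^d$ to level $j$.

## A PRELIMINARIES

By (A1), $q_\theta(y|x)\ge e^{-2R\|\theta\|}/|\mathcal Y|$. Also, the derivatives in $\theta$ of $A_x$ and $q_\theta(y|x)$, of any fixed positive order, are bounded uniformly in $(\theta,x,y)$.

The matrix $H$ is the expected covariance of $T(x,\cdot)$ under $q_*(\cdot|x)$. If $u^\top Hu=0$, then $u^\top T(x,\cdot)$ is constant for almost every $x$, so $F$ is constant along $u$. By (A2), $u=0$. Thus $H\succ0$, and there is $\lambda>0$ such that, with $\delta=\theta-\theta_*$,
$$\delta^\top\nabla F(\theta)\ge F(\theta)-F(\theta_*)\ge\lambda\min(\|\delta\|^2,\|\delta\|).\tag{8}$$
The first inequality is convexity. The second follows from Taylor's formula near $\theta_*$, from compactness and (A2) on the rest of the ball $\|\delta\|\le1$, and from convexity outside it.

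We use two standard facts; for the second, see also Meyn and Tweedie (1993).

**Lemma 2.**

1. *If real random variables $X,X'$ have the same distribution and $\mathbb E(X'-X)_+<\infty$, then $X'-X$ is integrable and has mean zero.*
2. *If $h,f\ge0$ are finite measurable functions with $Ph\le h-f+b$ for a constant $b$, then $\int f\,d\pi\le b$ for every stationary $\pi$.*

*Proof.* (1) Let $\tau_k$ be the projection onto $[-k,k]$. The variable $\tau_k(X')-\tau_k(X)$ has mean zero. Its positive and negative parts increase to those of $X'-X$, and monotone convergence concludes.

(2) Iterating gives $\sum_{t<n}P^tf\le h+nb$. Hence $\frac1n\sum_{t<n}P^t\min(f,k)\le\min(k,b+h/n)$. Integrate against $\pi$, let $n\to\infty$, and then let $k\to\infty$. ∎

## B PROOF OF PROPOSITION 1

**Continuity.** Each $\kappa_\Theta(j,z|x)$ is continuous in $\Theta$, and the sum over $j$ converges uniformly by (6). Hence $r_\Theta(z|x)$ is continuous in $\Theta$, and $P$ preserves bounded continuous functions. Keeping only the first level gives, for any probability measure $\pi$,
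$$r_\pi(z|x)\ge\frac{c_-}{|\mathcal Y|}\int e^{-2R\|\theta^1\|}\,d\pi>0.\tag{9}$$
This lower bound is continuous in $\pi$ and independent of $(x,z)$. By dominated convergence, $\pi\mapsto\mathcal G(r_\pi)$ is continuous.

**Drift.** Fix $j$, and let $\theta,\theta'$ be level $j$ before and after one step. Then
$$\|\theta'\|^2-\|\theta\|^2\le2\gamma\,1_{J=j}\big[\log q_\theta(y|x)-\log q_\theta(Z|x)\big]+4\gamma^2R^2.$$
For the first logarithm, use $\log q_\theta\le0$ and $\mathbb P(J=j\mid\Theta,x,y)\ge c_-(1-c_+)^{j-1}$. For the second, use $\kappa_\Theta(j,z|x)\le q_\theta(z|x)$ and the bound $\log|\mathcal Y|$ on the entropy. This gives
$$\mathbb E\big[\|\theta'\|^2-\|\theta\|^2\mid\Theta\big]\le-2\gamma c_-(1-c_+)^{j-1}F(\theta)+2\gamma\log|\mathcal Y|+4\gamma^2R^2.$$
By (8), the right side is at most $b_j-a_j\|\theta\|$ for some $a_j,b_j>0$. For integers $\rho\ge1$, let $h_{j,\rho}(\Theta)=(\rho^2+\|\theta^j\|^2)^{1/2}$. Concavity of the square root yields
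$$Ph_{j,\rho}-h_{j,\rho}\le\frac{b_j-a_j\|\theta^j\|}{2h_{j,\rho}}\le\frac{b_j}{2\rho}-\frac{a_j}3\,1_{\|\theta^j\|\ge\rho}.\tag{10}$$

**Approximate stationarity.** Since $\mathcal E$ is Polish, there is a countable family of continuous functions $\mathcal E\to[0,1]$, closed under $h\mapsto1-h$, whose integrals determine probability measures. List these functions together with all the $h_{j,\rho}$ as $f_1,f_2,\dots$. Each $f_i$ is non-negative and changes by a bounded amount in one step. Call a probability measure $\nu$ *$k$-stationary* if
$$\int(f_i-Pf_i)\,d\nu\le1/k\quad\text{for all }i\le k.$$

We claim that if $\nu_k$ is $k$-stationary for every $k$, then a subsequence converges to an element of $\mathcal S_\gamma$. By (10),
$$\limsup_k\nu_k(\|\theta^j\|\ge\rho)\le \frac{3b_j}{2a_j\rho}.$$
So the marginals of each level are tight, and $(\nu_k)$ is tight on the countable product $\mathcal E$. By Prokhorov's theorem, a subsequence has a limit $\pi$. For each bounded $h$ in the list, $h-Ph$ is bounded and continuous, so $\int(h-Ph)\,d\pi\le0$. Applying this to $1-h$ gives equality. Thus $\pi$ is stationary, which proves the claim.

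**Conclusion.** Let $\pi_n$ be the empirical distribution of $\Theta_0,\dots,\Theta_{n-1}$, so that $\bar r_n=r_{\pi_n}$. Since $f_i\ge0$,
$$\int(f_i-Pf_i)\,d\pi_n\le\frac{f_i(\Theta_0)}n+\frac1n\sum_{t<n}\big[f_i(\Theta_{t+1})-Pf_i(\Theta_t)\big].$$
The sum is a martingale with bounded increments. By the Azuma–Hoeffding inequality, for each fixed $k$, the measure $\pi_n$ is $k$-stationary except with probability exponentially small in $n$. In particular, $k$-stationary measures exist for every $k$, and the claim shows that $\mathcal S_\gamma$ is non-empty.

By Lemma 2(1), stationary distributions are $k$-stationary for all $k$. The claim then shows that $\mathcal S_\gamma$ is compact, so the supremum defining $\Gamma$ is attained.

Finally, for each $\varepsilon>0$ there is $k$ such that every $k$-stationary $\nu$ satisfies $\mathcal G(r_\nu)\le F(\theta_*)-\Gamma(\gamma)+\varepsilon$. Otherwise, the claim and continuity would contradict the definition of $\Gamma$. This proves the exponential bound, and the Borel–Cantelli lemma gives the almost sure statement. ∎

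## C PROOF OF THEOREM 1(a)

Fix $\pi\in\mathcal S_\gamma$ and write $r=r_\pi$. By (9), $\log r$ is bounded. We prove a stronger inequality, which we also use for parts (b) and (c).

For a Lipschitz function $\psi:\mathbb R^d\to\mathbb R$, define
$$g_\psi(\Theta)=\mathbb E_{p(x,y)}\sum_{j\ge1}\sum_z\kappa_\Theta(j,y|x)\,\frac{r(z|x)}{r(y|x)}\,e^{\omega 1_{j=1}},\tag{11}$$
where $\omega=\psi\big(\theta^1+\gamma[T(x,z)-T(x,y)]\big)-\psi(\theta^1)$. The function $g_\psi$ is positive, bounded and continuous. For $\psi=0$,
$$g_0(\Theta)=\mathbb E_{p(x,y)}\frac{r_\Theta(y|x)}{r(y|x)},\qquad\int g_0\,d\pi=1.\tag{12}$$

**Lemma 3.** *For every $\theta\in\mathbb R^d$ and every Lipschitz $\psi$,*
$$F(\theta)-\mathcal G(r)\ge\mathrm{KL}(r\|q_\theta)-\int\log g_\psi\,d\pi.\tag{13}$$

*Proof.* Draw $\Theta\sim\pi$ and run one step. Let $(x,y)$ be the observation, $(J,Z)$ the accepted pair, and $\Theta'\sim\pi$ the new state. Given $x$, the label $Z$ has distribution $r(\cdot|x)$.

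*Step 1: moment matching.* Lemma 2(1), applied to each coordinate of level $j$, gives $\mathbb E\,1_{J=j}[T(x,y)-T(x,Z)]=0$. Summing over $j$ gives $\mathbb ET(x,y)=\mathbb ET(x,Z)$. Hence $\mathbb E\log q_\theta(y|x)=\mathbb E\log q_\theta(Z|x)$, and
$$F(\theta)-\mathcal G(r)=\mathrm{KL}(r\|q_\theta)+\mathbb E\log\frac{r(y|x)}{r(Z|x)}.\tag{14}$$
It remains to bound the last term from below. Since $\pi$ need not have a density, we truncate the cascade and smooth it.

*Step 2: truncation.* Fix $m\ge1$. The quantities $\kappa_\Theta(j,z|x)$ for $j\le m$, and $W_{m+1}(\Theta,x)$, depend only on $v=(\theta^1,\dots,\theta^m)$. We denote them by $\kappa_v(j,z|x)$ and $W_{m+1}(v,x)$. We have
$$\nabla_\theta\log\alpha(\theta,x,z)=T(x,z)-\nabla A_x\big(\theta-\gamma T(x,z)\big),$$
which has norm at most $2R$. Consequently $\|\nabla_\theta\log(1-w)\|\le2R/(1-c_+)$. So $\log\kappa_v$ and $\log W_{m+1}$ are $\ell$-Lipschitz in $v$, for some $\ell$ depending only on $m,\gamma,R$.

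Let $G_m(v)$ be expression (11) with the sum restricted to $j\le m$, plus $\mathbb E_{p(x)}W_{m+1}(v,x)$. This function is continuous, at least $(1-c_+)^m$, and bounded above uniformly in $m$. By (6), $G_m(\theta^1,\dots,\theta^m)\to g_\psi(\Theta)$ as $m\to\infty$.

*Step 3: smoothing.* Let $U$ be uniform on the ball of radius $\eta$ in $(\mathbb R^d)^m$, independent of everything else. Let $V$ and $V'$ be the first $m$ levels of $\Theta$ and $\Theta'$, each shifted by the same $U$. By stationarity, they have a common density $f$, and $f(V),f(V')>0$ almost surely. Define
$$L=\frac{f(V')\,\kappa_{V'}(J,y|x)\,r(Z|x)}{f(V)\,\kappa_V(J,Z|x)\,r(y|x)}\cdot\frac{e^{\psi(V^1)-\psi(V'^1)}}{G_m(V')}\qquad\text{if }J\le m.$$
If $J>m$, then $V'=V$ and we set $L=1/G_m(V')$.

Given $(\Theta,U,x,y)$, the pair $(J,Z)$ equals $(j,z)$ with probability at most $e^{\ell\eta}\kappa_V(j,z|x)$ for $j\le m$. The event $J>m$ has probability at most $e^{\ell\eta}W_{m+1}(V,x)$. Since $V$ is independent of $(x,y)$,
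$$\mathbb EL\le e^{\ell\eta}\,\mathbb E_{p(x,y)}\int\Bigg[\sum_{j\le m,\,z}f(v')\,\kappa_{v'}(j,y|x)\frac{r(z|x)}{r(y|x)}\frac{e^{\psi(v^1)-\psi(v'^1)}}{G_m(v')}+f(v)\frac{W_{m+1}(v,x)}{G_m(v)}\Bigg]dv,$$
where $v'=v+\gamma[T(x,y)-T(x,z)]e_j$. In each term of the sum, change the integration variable from $v$ to its translate $v'$. By the definition of $G_m$,
$$\mathbb EL\le e^{\ell\eta}\int f(v)\frac{G_m(v)}{G_m(v)}\,dv=e^{\ell\eta}.\tag{15}$$

*Step 4: balance.* A move at level $J$ leaves $W_J$ unchanged. So (5) gives, for $J\le m$,
$$\frac{\kappa_{V'}(J,y|x)}{\kappa_V(J,Z|x)}=\exp\frac{\|V'\|^2-\|V\|^2}{2\gamma}.$$
With $\phi(v)=\log f(v)+\|v\|^2/(2\gamma)-\psi(v^1)$, we obtain in all cases
$$\log L=\phi(V')-\phi(V)-1_{J\le m}\log\frac{r(y|x)}{r(Z|x)}-\log G_m(V').$$
The last two terms are bounded, and $(\log L)_+\le L$ is integrable. By Lemma 2(1), $\phi(V')-\phi(V)$ is therefore integrable with mean zero. Jensen's inequality and (15) give $\mathbb E\log L\le\ell\eta$, that is,
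$$\mathbb E\Big[1_{J\le m}\log\frac{r(y|x)}{r(Z|x)}\Big]\ge-\mathbb E\log G_m(V')-\ell\eta.$$

Let $\eta\to0$ with $m$ fixed, using that $\log G_m$ is bounded and continuous. Then let $m\to\infty$. Dominated convergence applies on the left. Fatou's lemma applies on the right, because $-\log G_m$ is bounded below uniformly in $m$. We obtain
$$\mathbb E\log\frac{r(y|x)}{r(Z|x)}\ge-\int\log g_\psi\,d\pi.$$
Together with (14), this proves (13). ∎

By (12) and Jensen's inequality, $-\int\log g_0\,d\pi\ge0$. Lemma 3 with $\psi=0$ therefore gives (7), and $\Gamma(\gamma)\ge0$.

If the model is well-specified, then $\mathcal G(s)-F(\theta_*)=\mathrm{KL}(q_*\|s)\ge0$ for every prediction function $s$. Hence $\Gamma(\gamma)=0$, and Proposition 1 gives $\mathrm{KL}(q_*\|\bar r_n)\to0$ almost surely. ∎

## D PROOFS OF PROPOSITION 2 AND THEOREM 1(b)

**Proof of Proposition 2.** Suppose that $\Gamma(\gamma)=0$. By Proposition 1, some $\pi\in\mathcal S_\gamma$ has $\mathcal G(r_\pi)=F(\theta_*)$. Apply (13) with $\theta=\theta_*$ and $\psi=0$. Both terms on the right are non-negative, so both vanish. The first gives $r_\pi=q_*$ for almost every $x$. The second gives $g_0=1$ $\pi$-almost everywhere, by (12) and strict concavity of the logarithm. By continuity,
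$$\mathbb E_{p(x,y)}\frac{r_\Theta(y|x)}{q_*(y|x)}=1\qquad\text{for all }\Theta\in\operatorname{supp}\pi.\tag{16}$$

Let $\mathcal D\subset\mathbb R^d$ be the union over $z\in\mathcal Y$ of the supports of the distributions of $T(x,y)-T(x,z)$, with $(x,y)\sim p$. We need two properties of this set.

*The support of $\pi$ is closed under moves.* Let $\Theta\in\operatorname{supp}\pi$, $s\in\mathcal D$ and $j\ge1$. Let $O$ be an open neighborhood of $\Theta+\gamma se_j$. Choose open neighborhoods $O_1$ of $\Theta$ and $O_2$ of $s$ with $O_1+\gamma O_2e_j\subset O$. We have $\pi(O_1)>0$, and $T(x,y)-T(x,z)\in O_2$ with positive probability for some $z$. Since $\kappa$ is positive everywhere, one step from $\pi$ lands in $O$ with positive probability. So $\pi(O)>0$, and $\Theta+\gamma se_j\in\operatorname{supp}\pi$.

*The convex cone generated by $\mathcal D$ is $\mathbb R^d$.* Otherwise, some $v\ne0$ would satisfy $v^\top s\ge0$ for all $s\in\mathcal D$. Then
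$$F(\theta_*+tv)=\mathbb E\log\sum_z e^{-(\theta_*+tv)^\top[T(x,y)-T(x,z)]}$$
would be non-increasing in $t$, contradicting (A2).

We can thus write $u=\sum_it_is_i$, a finite sum with $t_i\ge0$ and $s_i\in\mathcal D$. Set
$$u_k=\gamma\sum_i\lfloor kt_i\rfloor s_i=\gamma ku+O(1).$$
Fix $\Theta\in\operatorname{supp}\pi$, and let $\Theta_{k,m}$ be obtained by adding $u_k$ to each of its first $m$ levels. By the first property, $\Theta_{k,m}\in\operatorname{supp}\pi$. By (6),
$$1-r_{\Theta_{k,m}}(y_u(x)|x)\le\sum_{j\le m}\big[1-q_{\theta^j+u_k}(y_u(x)|x)\big]+(1-c_-)^m.$$
For almost every $x$, the sum tends to zero as $k\to\infty$. Since $1/q_*$ is bounded, we may let $k\to\infty$ and then $m\to\infty$ in (16). This gives $\mathbb E\big[1_{y=y_u(x)}/q_*(y|x)\big]=1$, contradicting the hypothesis. ∎

**Proof of Theorem 1(b).** Suppose that $\Gamma(\gamma)=0$, and let $\varrho_a(x)=p(a|x)/q_*(a|x)$. Fix a class $a\ge1$ and a pair $(b,v)$ with $\mathbb P(b+v^\top x=0)=0$. Let $u$ have block $a$ equal to $(b,v)$ and all other blocks equal to $(-1,0)$. Then $y_u(x)=a$ if $b+v^\top x>0$, and $y_u(x)=0$ if $b+v^\top x<0$. Proposition 2 forces
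$$\mathbb E\varrho_0(x)+\mathbb E\big[(\varrho_a(x)-\varrho_0(x))\,1_{b+v^\top x>0}\big]=1.$$
The choice $(b,v)=(-1,0)$ gives $\mathbb E\varrho_0(x)=1$.

The finite measures $\varrho_a(x)p(dx)$ and $\varrho_0(x)p(dx)$ therefore agree on $\{b+v^\top x>0\}$, for every $v$ and all but countably many $b$. So all their one-dimensional projections agree, and they are equal by the Cramér–Wold theorem. Thus, for almost every $x$, the ratio $\varrho_a(x)$ does not depend on $a$. As $p(\cdot|x)$ and $q_*(\cdot|x)$ both sum to one, they coincide, and the model is well-specified. ∎

## E PROOFS OF THEOREM 1(c) AND EQUATION (3)

In this section $\gamma$ is small. Constants in $O(\cdot)$ may depend on $p$, $T$ and $R$. They do not depend on $\gamma$, the state, the observation or the stationary distribution.

The next lemma is a version of the moment expansions of Dieuleveut et al. (2020). We prove it because their strong convexity assumption does not hold here.

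**Lemma 4.** *Consider a Markov chain $\theta'=\theta+\gamma\zeta$ on $\mathbb R^d$ with $\|\zeta\|\le2R$, and write $\delta=\theta-\theta_*$. Suppose that for a fixed matrix $N$,*
$$\mathbb E[\zeta\mid\theta]=-\nabla F(\theta)+O(\gamma),\qquad\mathbb E[\zeta\zeta^\top\mid\theta]=N+O(\gamma+\|\delta\|).$$
*Let $\Lambda$ solve $H\Lambda+\Lambda H=N$. Under any stationary distribution,*
$$\mathbb E\|\delta\|^3=O(\gamma^{3/2}),\qquad\mathbb E\delta=O(\gamma),\qquad\mathbb E\delta\delta^\top=\gamma\Lambda+O(\gamma^{3/2}).$$

*Proof.* Let $u=\delta/\sqrt\gamma$, $\langle u\rangle=(1+\|u\|^2)^{1/2}$ and $h=e^{\langle u\rangle}$. Then $\nabla_uh=hu/\langle u\rangle$ and $\|\nabla_u^2h\|\le2h$. One step moves $u$ by $\sqrt\gamma\,\zeta$, and $h$ varies by a bounded factor along this move. Taylor's formula and (8) give, for a constant $b>0$,
$$Ph-h\le\gamma h\Big[b-\lambda\frac{\|u\|}{\langle u\rangle}\min(\|u\|,\gamma^{-1/2})\Big].$$
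Let $\rho=\max(1,2(b+1)/\lambda)$. If $\gamma\le\rho^{-2}$ and $\|u\|\ge\rho$, the bracket is at most $-1$. Hence, everywhere,
$$Ph\le h-\gamma h+\gamma(b+1)e^{1+\rho}.$$
Lemma 2(2) gives $\mathbb Eh\le(b+1)e^{1+\rho}$. Therefore $\mathbb E\|\delta\|^k=O(\gamma^{k/2})$ for each $k\ge1$.

Stationarity gives
$$\mathbb E\zeta=0,\qquad \mathbb E[\delta\zeta^\top+\zeta\delta^\top+\gamma\zeta\zeta^\top]=0.$$
Substitute $\mathbb E[\zeta\mid\theta]=-H\delta+O(\gamma+\|\delta\|^2)$. We obtain $H\,\mathbb E\delta=O(\gamma)$ and
$$H\,\mathbb E[\delta\delta^\top]+\mathbb E[\delta\delta^\top]\,H=\gamma N+O(\gamma^{3/2}).$$
The claims follow because $H\succ0$. ∎

**Proof of Theorem 1(c).** Fix $\pi\in\mathcal S_\gamma$, and write $r=r_\pi$ and $\delta=\theta^1-\theta_*$. Let $\Delta=T(x,z)-T(x,y)=S(x,z)-S(x,y)$. When $(x,y)\sim p$ and $z\sim q_*(\cdot|x)$ independently of $y$, we have $\mathbb ES(x,y)=0$ and $\mathbb E[S(x,z)\mid x,y]=0$. Thus
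$$\mathbb E\Delta=0,\qquad\mathbb E\,\Delta S(x,y)^\top=-\Sigma,\qquad\mathbb E\,\Delta\Delta^\top=H+\Sigma.\tag{17}$$

The first level is a Markov chain on its own, with $\zeta=1_{J=1}[T(x,y)-T(x,Z)]$. Since $\alpha(\theta,x,z)=q_\theta(z|x)(1+O(\gamma))$, Lemma 4 applies with $N=H+\Sigma$. The corresponding matrix is $\Lambda=I+D$. It is positive definite, because it equals $\int_0^\infty e^{-tH}Ne^{-tH}dt$.

The other levels have total probability $O(\gamma)$, by (6). A Taylor expansion and Lemma 4 therefore give
$$r(z|x)=\int q_{\theta^1}(z|x)\,d\pi+O(\gamma)=q_*(z|x)+O(\gamma).\tag{18}$$
As $q_*$ is bounded away from zero, this proves $\Gamma(\gamma)=O(\gamma)$.

For the lower bound, let $Q=I-\Lambda^{-1}$. Fix a smooth compactly supported function $\chi$ that equals $\frac12\delta^\top Q\delta$ near zero, and take $\psi(\theta)=\chi(\theta-\theta_*)/\gamma$. By (12), (13) and $-\log t\ge1-t$,
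$$F(\theta_*)-\mathcal G(r)\ge-\int(g_\psi-g_0)\,d\pi.\tag{19}$$
Only the first level contributes to this difference:
$$(g_\psi-g_0)(\Theta)=\mathbb E_{p(x,y)}\sum_z\alpha(\theta^1,x,y)\frac{r(z|x)}{r(y|x)}\,(e^\omega-1).$$

Let $\epsilon=\sqrt\gamma+\|\delta\|$. When $\epsilon$ is below a fixed threshold, $\omega=\delta^\top Q\Delta+\frac\gamma2\Delta^\top Q\Delta$. Using (18), we then have
$$e^\omega-1=\delta^\top Q\Delta+\frac\gamma2\Delta^\top Q\Delta+\frac12(\delta^\top Q\Delta)^2+O(\epsilon^3),$$
$$\alpha(\theta^1,x,y)\frac{r(z|x)}{r(y|x)}=q_*(z|x)\big[1+\delta^\top S(x,y)+O(\epsilon^2)\big].$$
Multiplying these and using (17) gives
$$(g_\psi-g_0)(\Theta)=-\delta^\top Q\Sigma\delta+\frac\gamma2\operatorname{tr}(QN)+\frac12\delta^\top QNQ\delta+O(\epsilon^3).$$
This also holds when $\epsilon$ is above the threshold. Indeed, $|\omega|\le2R\sup\|\nabla\chi\|$, so the left side is bounded uniformly in $\gamma$, while the explicit terms on the right are $O(\epsilon^2)$.

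Integrating with Lemma 4,
$$\int(g_\psi-g_0)\,d\pi=\gamma\Big[-\operatorname{tr}(\Sigma\Lambda Q)+\frac12\operatorname{tr}\big(N(Q+Q\Lambda Q)\big)\Big]+O(\gamma^{3/2}).$$
Now $\Lambda Q=Q\Lambda=D$, so $Q+Q\Lambda Q=Q(I+D)=D$. The bracket thus equals
$$\operatorname{tr}\big((N/2-\Sigma)D\big)=-\tfrac12\operatorname{tr}(MD)=-B.$$
By (19), $F(\theta_*)-\mathcal G(r_\pi)\ge\gamma B-O(\gamma^{3/2})$, uniformly over $\pi\in\mathcal S_\gamma$. ∎

**Proof of (3).** For plain SGD, Lemma 4 applies with $N=\Sigma$, so that $\Lambda=D+I/2$. Expanding $q_\theta/q_*$ to second order and averaging over $\theta$ gives, with $S=S(x,y)$,
$$\frac{s(y|x)}{q_*(y|x)}-1=S^\top\mathbb E\delta+\frac\gamma2\operatorname{tr}\big[(SS^\top-\nabla^2A_x(\theta_*))\Lambda\big]+O(\gamma^{3/2}).$$
The right side is $O(\gamma)$, so it also equals $\log(s/q_*)$ up to $O(\gamma^2)$. Taking the expectation over $(x,y)$,
$$F(\theta_*)-\mathcal G(s)=\frac\gamma2\operatorname{tr}\big[M(D+I/2)\big]+O(\gamma^{3/2}),$$
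which is (3). ∎
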